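# CONTRACTIONS AS POWERS OF A SINGLE RESOLVENT IN A LARGER HILBERT SPACE: THE SHARP ORDER OF THE EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One step of the hybrid steepest descent scheme of Li and Gao combines equilibrium resolvents, forward–backward operators and a mean of a semigroup. We ask whether such a step can be reproduced exactly by iterating the resolvent of one maximal monotone operator. We prove that every contraction with constant $L<1$ in a Hilbert space is the restriction of the $m$-th power of a resolvent on a larger Hilbert space, for every integer $m\ge C_0(1-L)^{-2}$, where $C_0$ is an absolute constant. A family of examples in $\mathbb R^{40}$ shows that this order is optimal in the worst case. The conclusion can fail for every $m$ if the mapping is merely averaged. Even for a linear contraction of the plane, the resolvent may have to be nonlinear and the larger space infinite dimensional.

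**Keywords:** *Resolvent; firmly nonexpansive mapping; iterative root; proximal point algorithm; system of equilibrium problems; hybrid steepest descent method.*

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space and $P_D$ is the metric projection onto a nonempty closed convex set $D$. The resolvent of a maximal monotone operator $M$ is $J_M=(I+M)^{-1}$. Its iteration is the proximal point algorithm [3] for the problem $0\in Mz$.

**Definition 1.1.** *Let $E\subset H$ be nonempty. A mapping $T:E\to H$ is*

*(1) an $L$-contraction, where $0\le L<1$, if $\|Tx-Ty\|\le L\|x-y\|$ for all $x,y\in E$;*

*(2) averaged if $T=(1-a)I+aN$ with $N$ nonexpansive and $0<a<1$;*

*(3) firmly nonexpansive if, for all $x,y\in E$,*
$$\|Tx-Ty\|^2+\|(I-T)x-(I-T)y\|^2\le\|x-y\|^2, \tag{1.1}$$
*or equivalently $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$.*

In 1962, Minty [2] identified the resolvents.

**Theorem 1.1.** *A mapping $J:H\to H$ is the resolvent of a maximal monotone operator if and only if it is firmly nonexpansive.*

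In 1992, Eckstein and Bertsekas [4] showed that Douglas–Rachford splitting is itself a proximal point algorithm.

**Theorem 1.2.** *If $M$ and $W$ are maximal monotone, then $J_M(2J_W-I)+I-J_W$ is the resolvent of a maximal monotone operator.*

Further splitting methods have been written as preconditioned proximal point algorithms [5]. However, a composition of resolvents is in general only averaged; see [6, 7] for the sharp constants. Li and Gao [1] studied the composite scheme
$$\begin{cases}u_n=T^{F_p}_{r_{p,n}}\cdots T^{F_1}_{r_{1,n}}x_n,\\ y_n=\delta_nJ_{\xi_nM}(u_n-\xi_nAu_n)+(1-\delta_n)J_{s_nW}(u_n-s_nBu_n),\\ x_{n+1}=\eta_nrf(y_n)+\beta_nx_n+((1-\beta_n)I-\eta_n\mu F)T_{\mu_n}y_n.\end{cases}\tag{1.2}$$
Here the $T^{F_i}_r$ are resolvents of equilibrium bifunctions, $A$ and $B$ are $\alpha$- and $\beta$-inverse strongly monotone, $T_{\mu_n}$ is a mean of a nonexpansive semigroup, $f$ is a contraction, and $F$ is a strongly positive bounded linear operator.

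One step of (1.2) need not be a resolvent. Can it be *several* steps of the proximal point algorithm for a *single* operator, if auxiliary variables are allowed?

**Definition 1.2.** *A firm root of order $m\geq1$ of $T:E\to H$ is a firmly nonexpansive mapping $J:\widehat H\to\widehat H$, on a Hilbert space containing $H$ as a closed subspace, such that $J^mx=Tx$ for all $x\in E$.*

The norm of $H$ is unchanged, and the auxiliary variables must return exactly to zero. If $T$ maps $E$ into itself, then $T^nx=J^{mn}x$. All Picard sequences of $T$ are then subsequences of proximal point sequences for one operator.

In this paper we show that every $L$-contraction has firm roots of all orders $m\ge C_0(1-L)^{-2}$, and that some $L$-contractions have none of order below $c_0(1-L)^{-2}$. We also give averaged mappings with no firm root at all. Under the hypotheses of Corollary 3.4, the answer for (1.2) is therefore yes when $\eta_n>0$, and in general no when $\eta_n=0$.

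The closest earlier results that we know allow the mapping to change from step to step. Oikhberg [8] studied which linear contractions are products of orthogonal projections. Alexander [9] joined a configuration to a nonexpansive image of it by a continuous contracting motion in twice the dimension. Belk and Connelly [10], and Cheng, Tan and Zheng [11], showed that this dimension is optimal. We borrow the doubling of the space from [9] and the use of rigid parallelograms from [10, 11]. The new difficulty is that a single $J$ must satisfy (1.1) for points at *different* stages of the motion.

## 2. PRELIMINARIES

**Lemma 2.1** (Kirszbraun–Valentine [12]). *A Lipschitz mapping from a subset of a Hilbert space into that space extends to the whole space with the same constant. In particular, a firmly nonexpansive mapping $J$ has a firmly nonexpansive extension, obtained by extending $2J-I$.*

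**Lemma 2.2** (Glaeser [13]). *If $u\in C^2(\mathbb R)$, $u\ge0$ and $|\ddot u|\le b$, then $\dot u^2\le2bu$.*

**Lemma 2.3.** *Let $J$ be a firmly nonexpansive self-mapping of a Hilbert space.*

*(i) If $x-J^mx=J^mx-J^{2m}x=v$, then $J^nx=x-nv/m$ for $0\le n\le2m$. In particular, $J^mx=x$ implies $Jx=x$.*

*(ii) The set $J^{-1}(0)$ is convex.*

**Proof.** (i) By (1.1), the equality $\|J^ma-J^mb\|=\|a-b\|$ forces $J^na-J^nb=a-b$ for $0\le n\le m$. Put $x_n=J^nx$. Applying this to $x_0,x_m$ gives $x_n-x_{n+m}=v$ for $0\le n\le m$. Hence $x_0-x_1=x_m-x_{m+1}$. A second application, to $x_0,x_1$, shows that $x_n-x_{n+1}$ is constant for $0\le n\le m$. The assertion follows.

(ii) If $Ja=0$, then $\|Jw\|^2\le\langle Jw,w-a\rangle$ for all $w$. When $w$ is a convex combination of such points $a$, averaging gives $Jw=0$. ∎

## 3. MAIN RESULTS

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $E$ be a nonempty subset of a real Hilbert space $H$, and let $T:E\to H$ be an $L$-contraction. Then $T$ has a firm root of every order $m\ge C_0(1-L)^{-2}$.*

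**Proof.** We construct paths from $x$ to $Tx$ along which $J$ will advance by a fixed time step. The paths have three orthogonal components. The first turns $x$ into $Tx$ inside a rapidly moving wave packet, and may violate (1.1) slightly. The second compensates for this error. The third compensates for the disappearance of the second, and then vanishes at no cost. The contraction factor pays for creating the last two. There are five steps.

**Step 1. Notation.** By Lemma 2.1 we may assume $E=H$. After translating the fixed point to the origin, $T0=0$. Put
$$h=13/m,\qquad R=h^{-1/4},\qquad \varepsilon=KR^{-2},$$
where the absolute constant $K$ is chosen in Step 5. The constants $c,C>0$ and those in $O(\cdot)$ are absolute and do not depend on $K$. The estimates hold whenever $R$ exceeds an absolute constant and $\varepsilon\le1/R$; in particular we assume $2/R+h\le1/4$. Once $K$ is fixed, a large $C_0$ ensures these conditions and also
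$$13\varepsilon=13^{3/2}Km^{-1/2}\le1-L.$$
Thus $e^{13\varepsilon}T$ is nonexpansive.

A *state* is a point $(x,t)\in H\times[-1,13]$. For two states $(x,t)$, $(x',t')$, put
$$\tau=t-t',\qquad r^2=\|x\|^2+\|x'\|^2,\qquad \rho^2=\|x-x'\|^2+R^2\tau^2r^2 .$$
Call the pair *near* if $R|\tau|\le2$, and *far* otherwise. A prime denotes evaluation at the second state, and $\Delta Y=Y-Y'$. For a Hilbert space valued family $Y_t(x)$, write $Y_t^+=Y_{t+h}$ and
$$Q(Y)=\frac{\|\Delta Y\|^2-\|\Delta Y^+\|^2-\|\Delta Y-\Delta Y^+\|^2}{h}=\frac2h\langle\Delta Y^+,\Delta Y-\Delta Y^+\rangle .$$
Inequality (1.1) for the advance by time $h$ is $Q(Y)\ge0$. The quantity $Q$ is additive over orthogonal sums.

A quantity depending on both states is differentiated by advancing $t$ and $t'$ together. This leaves $\tau,r,\rho$ unchanged. If $Y$ is $C^1$ in time, the Cauchy–Schwarz inequality gives
$$Q(Y)\ge\text{the mean, over a time step of length }h,\text{ of }\ -\tfrac d{dt}\|\Delta Y\|^2-h\|\Delta\dot Y\|^2. \tag{3.1}$$

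**Step 2. An estimate for wave packets.** Fix a smooth $\chi\ge0$ supported in $[0,1]$ with $\|\chi\|_{L^2}=1$. Put
$$\gamma(s)=\chi(\cdot-s)\in L^2(\mathbb R),\qquad k(\sigma)=\langle\gamma(\sigma),\gamma(0)\rangle,\qquad \kappa=\|\dot\chi\|_{L^2}^2 .$$
The function $k$ is smooth and even, $0\le k\le1$, and $k(\sigma)=0$ for $|\sigma|\ge1$. For $|\sigma|\le3$,
$$c\sigma^2\le1-k(\sigma)\le C\sigma^2,\qquad \dot k(\sigma)=-\kappa\sigma+O(\sigma^2). \tag{3.2}$$

Let $N:H\to H$ be nonexpansive with $N0=0$, and let $0\le a\le1/R$. Let $\theta:\mathbb R\to[0,\pi/2]$ be smooth with bounded derivatives; only three fixed functions $\theta$ will be used. Put
$$g=\cos^2\theta,\qquad \ell(x)=\|x\|^2-\|Nx\|^2,\qquad \nu(x)=\ell(x)/\|x\|^2\in[0,1],$$
with $\nu(0)=0$, and
$$y_t(x)=(\cos\theta(t)\,x,\ \sin\theta(t)\,Nx),\qquad s_t(x)=Rt-\frac{\dot g(t)\nu(x)}{4\kappa R}.$$
The *packet* with data $(N,\theta,a)$ is
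$$Y_t(x)=e^{-at}\,\gamma(s_t(x))\otimes y_t(x)\in L^2(\mathbb R;H\oplus H).$$
The small correction in the phase $s_t(x)$ will cancel the leading error term.

For a near pair, put $\bar t=(t+t')/2$, $\sigma=s-s'$, $S=\ell+\ell'$, and
$$\mathcal A=k(\sigma)\big(\|x-x'\|^2-\|Nx-Nx'\|^2\big)+(1-k(\sigma))S\ge0 .$$
We claim that, with $\dot g$ and $\ddot g$ evaluated at $\bar t$,
$$\frac d{dt}\|\Delta Y\|^2=-2a\|\Delta Y\|^2+e^{-2a\bar t}\dot g\,\mathcal A+O\Big(\frac{|\ddot g|\sqrt{\mathcal A}\,\rho}{R}+\frac{\rho^2}{R^2}\Big), \tag{3.3}$$
$$h\|\Delta\dot Y\|^2=O(\rho^2/R^2). \tag{3.4}$$

We begin with elementary bounds. Clearly $|\Delta\ell|\le Cr\|\Delta x\|$. If $\|x\|\ge\|x'\|$, the identity $\|x\|^2\Delta\nu=\Delta\ell-\nu'\Delta(\|x\|^2)$ gives $r|\Delta\nu|\le C\|\Delta x\|$. The other case is symmetric. Since $|\tau|r\le\rho/R$, it follows that
$$|\sigma|\le3,\qquad r|\sigma-R\tau|+r|\dot\sigma|\le C\rho/R,\qquad r|\sigma|+\|\Delta y\|+\|\Delta\dot y\|\le C\rho . \tag{3.5}$$
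Together with (3.2) and $\|\Delta x\|^2\le2r^2$, this yields
$$c\rho^2\le k(\sigma)\|\Delta x\|^2+(1-k(\sigma))r^2\le C\rho^2. \tag{3.6}$$
In particular $\mathcal A\le C\rho^2$ always, and $\mathcal A\ge c\rho^2$ if $N=0$.

Now
$$\dot Y=e^{-at}\big[\dot s\,\dot\gamma(s)\otimes y+\gamma(s)\otimes(\dot y-ay)\big],$$
where $|\dot s|\le2R$ and $\|y\|+\|\dot y\|\le Cr$. Hence (3.5) gives $\|\Delta\dot Y\|\le CR\rho$. As $h=R^{-4}$, this proves (3.4).

To prove (3.3), first let $a=0$. Then $\|\Delta Y\|^2$ equals
$$D=\|y\|^2+\|y'\|^2-2k(\sigma)\langle y,y'\rangle .$$
We have $\|y\|^2=\|x\|^2-(1-g(t))\ell$. The products $\cos\theta(t)\cos\theta(t')$ and $\sin\theta(t)\sin\theta(t')$ are even in $\tau$ for fixed $\bar t$. Taylor expansion at $\bar t$ therefore gives
$$\tfrac d{dt}(\|y\|^2+\|y'\|^2)=\dot gS+\tfrac\tau2\ddot g\,\Delta\ell+O(\tau^2r^2),$$
$$\tfrac d{dt}\langle y,y'\rangle=\dot g\big(\langle x,x'\rangle-\langle Nx,Nx'\rangle\big)+O(\tau^2r^2).$$
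Consequently
$$\dot D=\dot g\mathcal A+\tfrac\tau2\ddot g\,\Delta\ell-2\dot k(\sigma)\dot\sigma\langle y,y'\rangle+O(\rho^2/R^2).$$
By (3.5), replacing $\tau$ by $\sigma/R$ in the second term costs $O(\rho^2/R^2)$. In the third term we use (3.2) and
$$\dot\sigma=-\frac{\ddot g\,\Delta\nu+O(|\tau|)}{4\kappa R}.$$
The part $O(|\tau|)$ contributes $O(|\sigma\tau|r^2/R)=O(\rho^2/R^2)$. Thus
$$\dot D=\dot g\mathcal A+\frac{\sigma\ddot g}{2R}\Big[\Delta\ell-\Delta\nu\,\langle y,y'\rangle+O\big(|\sigma|\,|\Delta\nu|\,\|x\|\,\|x'\|\big)\Big]+O(\rho^2/R^2). \tag{3.7}$$

We show that the bracket is $O(\rho\sqrt S)$. Note that $\nu\|y\|\le\nu\|x\|\le\sqrt\ell$. So the last term in the bracket is $O(|\sigma|r\sqrt S)=O(\rho\sqrt S)$. For the other two terms, use the identity
$$\Delta\ell-\Delta\nu\,\langle y,y'\rangle=\langle\nu y+\nu'y',\Delta y\rangle+\Delta\big[(1-g(t))(\nu\|x\|)^2\big].$$
The inner product is $O(\rho\sqrt S)$ by (3.5). So is the last term, because
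$$|\Delta(\nu\|x\|)|\le C\|\Delta x\|,\qquad r|\Delta g|\le C\rho,\qquad \nu\|x\|\le\min(r,\sqrt S),$$
and the last bound also holds at the second state. Since $\sigma^2S\le C\mathcal A$, formula (3.7) proves (3.3) for $a=0$.

For general $a$,
$$\|\Delta Y\|^2=e^{-2a\bar t}\big[D+(e^{-a\tau}-1)\|y\|^2+(e^{a\tau}-1)\|y'\|^2\big].$$
The derivative of the last two terms in the bracket is $-a\tau\dot g\,\Delta\ell+O(\tau^2r^2)$. This is $O(\rho^2/R^2)$ because $a\le1/R$. So (3.3) holds.

**Step 3. The first two components.** Let $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$, and
$$\psi(t)=\Big(1+\exp\big(\tfrac1t-\tfrac1{1-t}\big)\Big)^{-1}\qquad(0<t<1).$$
Then $\psi$ is smooth and $\dot\psi\ge\psi(1-\psi)$. Put
$$\theta_1(t)=\tfrac\pi2\psi(t-4),\qquad \theta_2(t)=\tfrac\pi2\Big[\psi(2-t)+\psi\big(\tfrac{t-2}5\big)\Big].$$
With $N=e^{13\varepsilon}T$ and the phase $s$ belonging to $(N,\theta_1)$, define
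$$U_t(x)=e^{-\varepsilon t}\big[\cos\theta_1(t)\,\gamma(s)\otimes x+\sin\theta_1(t)\,\gamma(s-13R)\otimes Nx\big]\in L^2(\mathbb R;H).$$
If $|\tau|\le12$, then all first terms occurring in $Q(U)$ have supports disjoint from all second terms. Hence $Q(U)$ equals $Q$ of the packet $(N,\theta_1,\varepsilon)$. Let $V$ be the packet $(0,\theta_2,0)$. It vanishes for $t\le1$ and for $t\ge7$.

We claim that, for near pairs and all sufficiently large $K$,
$$R^2Q(U)\ge\begin{cases}(cK-C)\rho^2,&t\le3,\\-C\rho^2,&3\le t\le6,\\0,&t\ge6,\end{cases}\qquad Q(V)\ge\begin{cases}-C\rho^2,&t\le3,\\c\rho^2,&3\le t\le6,\\-C\rho^2/R^2,&6\le t\le8,\\0,&t\ge8.\end{cases}\tag{3.8}$$
Each case uses (3.1), (3.3) and (3.4). All times involved are within $1/4$ of $t$.

For a packet with $\theta\equiv0$ and $a=\varepsilon$, (3.6) gives $\|\Delta Y\|\ge c\rho-C\varepsilon|\tau|r\ge c\rho/2$. Therefore $R^2Q(Y)\ge(cK-C)\rho^2$, after adjusting $c$. This proves the first bound for $U$. For $t\ge6$, the family $U$ is a translate in $L^2$ of such a packet evaluated at $Nx$ and $Nx'$. This proves the third bound when $cK\ge C$.

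The function $\cos^2\theta_1$ is nonincreasing. On $[2,\infty)$, the function $\cos^2\theta_2$ agrees with a smooth nonincreasing function on $\mathbb R$ with bounded derivatives. In both cases Lemma 2.2 gives $\ddot g^2\le C|\dot g|$. Young's inequality in (3.3) then yields
$$\tfrac d{dt}\|\Delta Y\|^2\le-c|\dot g|\mathcal A+C\rho^2/R^2 .$$
This proves the second bound for $U$ and the third for $V$. It also proves the second for $V$, since there $|\dot g|\ge c$ and $\mathcal A\ge c\rho^2$. The first bound for $V$ follows from $\mathcal A\le C\rho^2$, and the fourth is trivial.

We need one more fact:
$$Q(V)\ge0\quad\text{for the pair }(x,t),(0,t)\text{ when }t\ge6. \tag{3.9}$$
Put $w=\cos\theta_2$. The inequality $\dot\psi\ge\psi(1-\psi)$ gives $\dot w\le-cw$ on $[6,\infty)$, so $w^+\le e^{-ch}w$. Also
$$k(s^+-s)\ge1-CR^2h^2=1-ChR^{-2}\ge e^{-ch}.$$
Hence $Q(V)=2h^{-1}w^+\big(wk(s^+-s)-w^+\big)\|x\|^2\ge0$.

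**Step 4. The third component.** We construct a family $G$ that vanishes for $t\le1$ and for $t\ge12$, and satisfies the following for all pairs of states:

(G1) $Q(G)\ge-C(\|\Delta x\|^2+\tau^2r^2)$;

(G2) $Q(G)\ge-C\big(\|x\|^2\mathbf 1_{\{t<2\}}+\|x'\|^2\mathbf 1_{\{t'<2\}}\big)$;

(G3) $Q(G)\ge c(\|\Delta x\|^2+\tau^2r^2)$ if $t,t'\in[2,17/2]$.

Fix a Lipschitz function $\zeta:[0,\infty)\to[0,1]$ equal to $1$ on $[1,2]$ and to $0$ outside $(1/2,4)$. For $\lambda\in\Lambda=\{2^j:j\in\mathbb Z\}$, put
$$v_\lambda(x)=\zeta(\|x\|/\lambda)\,(x,\lambda)\in H\oplus\mathbb R .$$
These mappings are $C$-Lipschitz, and $\|v_\lambda\|\le5\lambda$. Call $\lambda$ *active* for $x$ if $v_\lambda(x)\ne0$. At most three scales are active for $x$, and they satisfy $\lambda\le2\|x\|$.

Let $S_\lambda v=(1-\lambda/\|v\|)_+v$, with $S_\lambda0=0$. This is $I$ minus the projection onto the ball of radius $\lambda$, so it is nonexpansive. With $b(t)=\psi(t-1)$, define
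$$z_t^\lambda(x)=S_\lambda\big(e^{10-t}v_\lambda(x)\big),\qquad G_t(x)=\big(b(t)z_t^\lambda(x)\big)_{\lambda\in\Lambda}\in\ell^2(\Lambda;H\oplus\mathbb R).$$
Since $5e^{-2}<1$, the family $G$ vanishes at the required times.

Fix $\lambda$, omit it from $z$ and $G$, and let $Q_\lambda$ be its contribution to $Q(G)$. We have
$$z-z^+=(e^h-1)(z^++\xi),$$
where $\xi=\lambda z^+/\|z^+\|$ if $z^+\ne0$, and $\|\xi\|\le\lambda$ otherwise. Thus $\xi$ is a subgradient of $\lambda\|\cdot\|$ at $z^+$, and hence also at $G^+=b^+z^+$. It follows that
$$\langle\Delta G^+,\Delta\xi\rangle\ge0,\qquad G-G^+=(e^h-1)b\,\xi+h\,\omega z^+. \tag{3.10}$$
Here $\omega=(e^hb-b^+)/h$ is bounded and Lipschitz in $t$, uniformly in $h$.

Write $\Delta(b\xi)=b(t')\Delta\xi+(\Delta b)\xi$. Each of $\Delta G^+$, $\Delta(\omega z^+)$ and $(\Delta b)\xi$ has norm at most $C(\|\Delta x\|+|\tau|\lambda)$. By (3.10),
$$Q_\lambda\ge-C(\|\Delta x\|+|\tau|\lambda)^2.$$
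Summing over the scales active for $x$ or $x'$ proves (G1).

If $t,t'\ge2$, then (3.10) gives
$$Q_\lambda\ge2\|\Delta z^+\|^2. \tag{3.11}$$
If $\lambda$ is inactive for a state, the time of that state can be replaced by $2$ without changing $Q_\lambda$. So $Q_\lambda<0$ is possible only when $\lambda$ is active for a state whose time is less than $2$. Since (3.10) always gives $|Q_\lambda|\le C\lambda^2$, we obtain (G2).

For (G3), we may assume $\|x\|\ge\|x'\|$ and $x\ne0$. Choose $\lambda\in\Lambda$ with $\lambda\le\|x\|<2\lambda$, and put $d=\|\Delta z^+\|$. For $u\le9$,
$$z_u(x)=\mu_u\cdot(x,\lambda),\qquad \mu_u=e^{10-u}-\frac{\lambda}{\|(x,\lambda)\|}\ge1 .$$
Also $z_{t'+h}(x')=\tilde\mu\cdot(x',\lambda)$ for some scalar $\tilde\mu$. The last coordinate gives $|\mu_{t+h}-\tilde\mu|\lambda\le d$. Therefore
$$\|\Delta x\|\le\|\mu_{t+h}x-\tilde\mu x'\|+|\mu_{t+h}-\tilde\mu|\,\|x'\|\le3d,$$
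$$|\tau|\lambda\le\|z_{t+h}(x)-z_{t'+h}(x)\|\le d+C\|\Delta x\|\le Cd.$$
Since $r\le3\lambda$, (3.11) proves (G3).

**Step 5. Construction of the root.** Fix $c,C$ for which (3.8) and (G1)–(G3) hold, and put
$$K_1=C/c,\qquad K_2=CK_1/c,\qquad K=C(1+K_1+K_2)/c .$$
Let $\widehat H$ be the orthogonal sum of the three target spaces, and define
$$X_t(x)=\Big(U_t(x),\ \frac{\sqrt{K_1}}RV_t(x),\ \frac{\sqrt{K_2}}RG_t(x)\Big).$$
The mapping $X_0(x)=(\gamma(0)\otimes x,0,0)$ is a linear isometry, by which we identify $H$ with a subspace of $\widehat H$. Moreover,
$$X_t(x)=X_{t-13}(Tx)\qquad(12\le t\le13). \tag{3.12}$$

We show that $Q(X)\ge0$ for all $t,t'\in[0,13-h]$. If $|\tau|>12$, use (3.12) to replace the later state by one with time in $[-1,0]$. We may therefore assume $|\tau|\le12$. Write
$$R^2Q(X)=\mathcal E+K_2Q(G),\qquad \mathcal E=R^2Q(U)+K_1Q(V).$$

For a near pair, we have $\rho^2/R^2\le\|\Delta x\|^2+\tau^2r^2\le\rho^2$. Thus (3.8) and (G1)–(G3) give the following lower bounds.

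| Range of $t$ | $\mathcal E$ | $K_2Q(G)$ |
|---|---|---|
| $t\le3$ | $CK_2\rho^2$ | $-CK_2\rho^2$ |
| $3\le t\le6$ | $0$ | $0$ |
| $6\le t\le8$ | $-cK_2\rho^2/R^2$ | $cK_2\rho^2/R^2$ |
| $t\ge8$ | $0$ | $0$ |

In every case $Q(X)\ge0$.

For a far pair, the values of $U,U^+$ at the first state have supports disjoint from their values at the second state. The same is true for $V,V^+$. So $\mathcal E$ is the sum of its values for the two near pairs $(x,t),(0,t)$ and $(x',t'),(0,t')$. The first two rows of the table, the last bound for $U$ in (3.8), and (3.9) give
$$\mathcal E\ge CK_2\big(\|x\|^2\mathbf 1_{\{t<2\}}+\|x'\|^2\mathbf 1_{\{t'<2\}}\big).$$
By (G2), again $Q(X)\ge0$.

Hence the rule
$$X_t(x)\longmapsto X_{t+h}(x),\qquad x\in H,\quad t\in\{0,h,\dots,13-h\},$$
is well defined and firmly nonexpansive. Lemma 2.1 extends it to a firmly nonexpansive mapping $J$ on $\widehat H$. Finally, $J^mX_0(x)=X_{13}(x)=X_0(Tx)$ by (3.12). ∎

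The next theorem shows that the order in Theorem 3.1 cannot be improved.

**Theorem 3.2.** *There is an absolute constant $c_0>0$ such that, for each $L\in(0,1)$, some $L$-contraction $T:\mathbb R^{40}\to\mathbb R^{40}$ has no firm root of order less than $c_0(1-L)^{-2}$.*

**Proof. Step 1. The example.** Denote the standard basis of $\mathbb R^{10}$ by $p_i,e_i$, where $i\in\mathbb Z/5\mathbb Z$. Define a symmetric bilinear form $q$ by
$$q(p_i,p_j)=\mathbf 1_{\{i-j=\pm1\}},\qquad q(e_i,p_j)=\mathbf 1_{\{i-j=\pm2\}},\qquad q(e_i,e_j)=2\cdot\mathbf 1_{\{i\ne j\}}.$$
Put $d_i=p_{i+1}-p_{i-1}$ and $a_i^\pm=e_i\pm d_i/2$. Let $\Pi$ consist of the fifteen points $p_i,a_i^+,a_i^-$.

We have $q(d_i,p_j)=0$ for $j\in\{i-1,i,i+1\}$, and $|q(d_i,p_j)|=1$ otherwise. Also $q(d_i,d_i)=q(e_i,d_i)=0$, while $|q(e_i,d_j)|\le1$ and $|q(d_i,d_j)|\le2$ for all $i,j$. It follows that
$$q(u,u)=0,\qquad q(u,v)\ge0\qquad(u,v\in\Pi).$$
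Call $\{u,v\}$ a *bar* if $q(u,v)=0$. The pairs $\{p_i,a_i^\pm\}$ are bars. So are all six pairs of vertices of the parallelogram $p_{i-1},p_{i+1},a_i^+,a_i^-$. In particular, the graph of bars is connected.

The row sums of the matrix of $q$ are at most $10$. Hence $|z|_*^2=|z|^2-q(z,z)/20$ defines a Euclidean norm, and
$$|u-v|_*^2=|u-v|^2+q(u,v)/10\qquad(u,v\in\Pi). \tag{3.13}$$
Let $H=H_0\oplus H_1\oplus H_2\oplus H_3$. Here $H_0$ is $\mathbb R^{10}$ with the norm $|\cdot|_*$, and the other summands are $\mathbb R^{10}$ with the standard norm. Put $x_j(u)=L^j(u-p_0)\in H_j$, and define
$$Tx_j(u)=x_{j+1}(u)\qquad(u\in\Pi,\ j=0,1,2).$$
Then $T0=0$. By (3.13), $T$ is $L$-Lipschitz within each summand, and by orthogonality it is $L$-Lipschitz between summands. Extend it to $H$ by Lemma 2.1.

**Step 2. Bars are almost rigid.** Let $J$ be a firm root of order $m$. By Lemma 2.3, $J0=0$. Put $\epsilon=1-L$ and $X_n(u)=J^nx_0(u)$. These vectors are bounded by an absolute constant, and $X_n(p_0)=0$.

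The length of a bar decreases by exactly the factor $L^3$ in $3m$ steps. For a bar $\{u,v\}$, therefore,
$$\|X_n(u)-X_n(v)\|^2=|u-v|^2+O(\epsilon)\qquad(0\le n\le3m). \tag{3.14}$$
Let $g_n(u)=X_n(u)-X_{n+1}(u)$. Summing (1.1) gives $\sum_{n<3m}\|g_n(u)-g_n(v)\|^2=O(\epsilon)$ for each bar. Every point is joined to $p_0$ by a chain of bars, so
$$\sum_{n<3m}\|g_n(u)\|^2=O(\epsilon)\qquad(u\in\Pi). \tag{3.15}$$
If $\sum c_u=0$, then $\|\sum c_uX_n(u)\|^2=-\frac12\sum_{u,v} c_uc_v\|X_n(u)-X_n(v)\|^2$. Applying this to the parallelograms and using (3.14), we obtain
$$\big\|X_n(a_i^+)-X_n(a_i^-)-X_n(p_{i+1})+X_n(p_{i-1})\big\|^2=O(\epsilon)\qquad(0\le n\le3m). \tag{3.16}$$

**Step 3. Comparison of different times.** Let $l=\lceil\sqrt m\rceil\le m$. For $0\le n\le2m$, put
$$V_n(u)=X_n(u)-X_{n+l}(u),\qquad w_n=\sum_{u\in\Pi}\|V_n(u)\|^2 .$$
The sequence $w_n$ is nonincreasing. By (3.15) and the Cauchy–Schwarz inequality,
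$$\sum_{n<m}w_n=O(l^2\epsilon),\qquad \|X_n(u)-X_{n+j}(u)\|=O(\sqrt{l\epsilon})\quad(0\le j\le l). \tag{3.17}$$

Fix a bar $\{u,v\}$ and write $D_n=X_n(u)-X_n(v)$. Because the same mapping $J$ acts at every step, both sequences
$$\alpha_n=\|X_{n+l}(u)-X_n(v)\|^2,\qquad \tilde\alpha_n=\|X_n(u)-X_{n+l}(v)\|^2$$
are nonincreasing. Their sum is
$$\alpha_n+\tilde\alpha_n=\|D_n\|^2+\|D_{n+l}\|^2+2\langle V_n(u),V_n(v)\rangle .$$
By (3.14), $0\le\alpha_n-\alpha_{n+m}\le C(\epsilon+w_n)$ for $0\le n<m$. Put $B_n(u,v)=\langle D_n,V_n(u)\rangle$. Since $\alpha_n=\|D_n-V_n(u)\|^2$, we conclude that
$$B_n(u,v)-B_{n+m}(u,v)=O(\epsilon+w_n)\qquad(0\le n<m). \tag{3.18}$$

**Step 4. A quantity that must be almost affine in time.** Define
$$\Gamma_n=\langle X_n(p_1),X_n(p_2)\rangle-\langle X_n(p_2),X_n(p_3)\rangle+\langle X_n(p_3),X_n(p_4)\rangle .$$
The definition of $T$ gives $\Gamma_0=1+1/20$, $\Gamma_m=L^2$ and $\Gamma_{2m}=L^4$. Hence
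$$\Gamma_0-2\Gamma_m+\Gamma_{2m}\ge1/20. \tag{3.19}$$
On the other hand, using $X_n(p_0)=0$ and then (3.16),
$$\begin{aligned}\Gamma_n-\Gamma_{n+l}&=\sum_{i=1}^4(-1)^{i+1}\langle X_n(p_{i+1})-X_n(p_{i-1}),V_n(p_i)\rangle+O(w_n)\\&=\sum_{i=1}^4(-1)^{i+1}\big[B_n(p_i,a_i^-)-B_n(p_i,a_i^+)\big]+O(\epsilon+w_n).\end{aligned}$$
Subtract the same formula with $n+m$ in place of $n$, apply (3.18), and sum over $0\le n<m$. By (3.17) and $m\le l^2$,
$$\sum_{j=0}^{l-1}(\Gamma_j-2\Gamma_{m+j}+\Gamma_{2m+j})=O(l^2\epsilon).$$
By (3.17) and (3.19), each summand is at least $1/20-C\sqrt{l\epsilon}$. Therefore
$$1/20\le C(\sqrt{l\epsilon}+l\epsilon),$$
so $l\epsilon$ is bounded below by an absolute positive constant. Since $l\le2\sqrt m$, the theorem follows. ∎

We next show that the hypothesis and the form of Theorem 3.1 cannot be substantially relaxed.

**Theorem 3.3.**

*(i) For $1<\xi<2$, the averaged mapping $I-\xi P_{[-1,1]}$ on $\mathbb R$ has no firm root of any order.*

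*(ii) There are two equilibrium resolvents on $\mathbb R^2$ with a common fixed point whose composition has no firm root of any order.*

*(iii) For $0<L<1$, the contraction $T(a,b)=(0,La)$ on $\mathbb R^2$ has no affine firm root, and no firm root on a finite dimensional space.*

**Proof.** Suppose that $T(2v)=v$ and $Tv=T0=0$, and that $J$ is a firm root of $T$ of order $m$. Lemma 2.3(i) gives $J(v/m)=J0=0$. By Lemma 2.3(ii),
$$T(sv)=0\qquad(0\le s\le1/m). \tag{3.20}$$

(i) Take $v=\xi$. For small $s>0$ we have $T(sv)=(1-\xi)s\xi\ne0$, contrary to (3.20).

(ii) Let $g_1=(1,0)$, $g_2=(1,1)$ and $\varphi_i(x)=\max(0,\langle g_i,x\rangle)$. The resolvent of the bifunction $F_i(x,y)=\varphi_i(y)-\varphi_i(x)$ is $J_i=I-P_{[0,g_i]}$, which fixes $0$. For $T=J_2J_1$ and $v=(2,1)$, we have $T(2v)=v$ and $Tv=0$. But $T(sv)=(-s/2,s/2)$ for $0<s\le1/2$, contrary to (3.20).

(iii) Let $J$ be a firm root of order $m$. The line $\{0\}\times\mathbb R$ lies in the range of $J$, and $J^m$ maps it to $0$.

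If $J$ is affine, it is linear because $J0=0$. Suppose $y=Jw$ and $Jy=0$. Firm nonexpansiveness at $w$ and $ty$ gives $\|y\|^2\le\langle y,w-ty\rangle$ for all real $t$, so $y=0$. Thus $J$, and hence $J^m$, is injective on the range of $J$. This is a contradiction.

Now let $\widehat H$ be finite dimensional. Suppose that $y_n$ lies in the range of $J$, that $\|y_n\|\to\infty$, and that $Jy_n$ is bounded. Pass to a subsequence with $y_n/\|y_n\|\to u$ and $Jy_n\to p$. Dividing $\langle Jy_n-Jw,y_n-w\rangle\ge0$ by $\|y_n\|$ gives $\langle Jw,u\rangle\le\langle p,u\rangle$ for all $w$. This is impossible, since $\langle y_n,u\rangle\to\infty$. So $J$, and hence $J^m$, maps unbounded subsets of the range of $J$ to unbounded sets. This is again a contradiction. ∎

**Corollary 3.4.** *In the setting of (1.2), fix $n$ and let $\Phi_n:H\to H$ be the mapping $x_n\mapsto x_{n+1}$. Suppose that $F$ is self-adjoint with $\langle Fx,x\rangle\ge\bar\gamma\|x\|^2$, that $r,\mu>0$ and $\beta_n,\delta_n\in(0,1)$, and that*
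$$0<\xi_n<2\alpha,\qquad0<s_n<2\beta,\qquad0<\eta_n\mu\|F\|\le1-\beta_n,\qquad d:=\mu\bar\gamma-r\operatorname{Lip}(f)>0 .$$
*Then for each integer $m\ge C_0(\eta_nd)^{-2}$ there is a maximal monotone operator $\mathcal M$, on a Hilbert space containing $H$, such that*
$$\Phi_n^{\,j}x=(J_{\mathcal M})^{mj}x\qquad(x\in H,\ j\ge0).$$
*If instead $\eta_n=0$, there may be no such $\mathcal M$ for any $m$.*

**Proof.** Equilibrium resolvents are firmly nonexpansive [14], and $T_{\mu_n}$ is nonexpansive [15]. The step size conditions make both forward–backward operators nonexpansive. Also $\|(1-\beta_n)I-\eta_n\mu F\|\le1-\beta_n-\eta_n\mu\bar\gamma$. Thus $\Phi_n$ is a $(1-\eta_nd)$-contraction, and Theorems 3.1 and 1.1 apply.

For the last assertion, work on $\mathbb R$ with the trivial semigroup, $F_i=0$, $M=W=0$ and $A=B=P_{[-1,1]}$. Take $\xi_n=s_n=3/2$ and $\beta_n=1/4$. Then $\Phi_n=I-\frac98P_{[-1,1]}$, and Theorem 3.3(i) applies. ∎

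**Remark 3.5.** These results compare with earlier work as follows.

(a) The representations in [4, 5] use the structure of particular splitting methods. Theorem 3.1 applies to every contraction and keeps the norm of $H$, at the price of $m$ proximal steps and auxiliary variables. It is a representation theorem and gives no computational saving. In Corollary 3.4, the operator $\mathcal M$ depends on the parameters of the step.

(b) Following a single pair of points, as in the geometric method of [7], shows that a firm root of $-LI$ must satisfy $L\le\cos^m(\pi/m)$. This gives a lower bound only of order $(1-L)^{-1}$. The order $(1-L)^{-2}$ in Theorem 3.2 comes from comparing orbits with a time lag of about $\sqrt m$.

(c) We have not optimized $c_0$ or $C_0$. Theorem 3.3 shows that averagedness does not suffice for a firm root to exist, but we do not characterize the averaged mappings that have one.
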